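# ACCELERATED PARALLEL GAUSS WITHOUT DOMINANCE: NON-REAL STARTING VALUES FOR REAL TRIDIAGONAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that the Accelerated Parallel Gauss algorithm of Heller, Stevenson and Traub needs no dominance hypothesis if its pivot iteration is started off the real axis. For every real tridiagonal matrix with non-zero pivots, the algorithm then never breaks down and converges geometrically, at rates bounded in terms of the condition number alone. These rates are attained. The size of the pivots enters the iteration count only logarithmically, and the order of the matrix does not enter. Fixed or independent identically distributed real starting values do not have this property. A two-sided variation handles every non-singular real tridiagonal matrix. The main theorem extends to Hermitian block systems with non-singular pivots and, after doubling the block size, to non-Hermitian ones. Exact arithmetic is assumed.

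## 1. Introduction.

Our subject is the parallel iterative solution of

$$Ax=c, \tag{1.1}$$

where $c$ is real and $A$ is a real tridiagonal matrix of order $n\ge2$,

$$A=\begin{pmatrix} e_1&b_1&&\\ a_2&e_2&b_2&\\ &\ddots&\ddots&\ddots\\ &&a_n&e_n\end{pmatrix}. \tag{1.2}$$

The Accelerated Parallel Gauss algorithm (APG) of Heller, Stevenson and Traub [1974], cited below as HST, consists of three vector iterations. One computes the pivots, one performs forward substitution, and one performs back substitution. The main theorem of HST (their Theorem 3.3) takes $e_j=1$ and assumes

$$\lambda=\max_j|4a_jb_{j-1}|\le1,\qquad 2\alpha,\,2\beta\le1+\sqrt{1-\lambda}, \tag{1.3}$$

where $\alpha=\max|a_ja_{j-1}|^{1/2}$ and $\beta=\max|b_jb_{j-1}|^{1/2}$. Apart from errors inherited from earlier stages, it gives the factors per sweep

$$\left(\frac{1-\sqrt{1-\lambda}}{1+\sqrt{1-\lambda}}\right)^2,\qquad \left(\frac{2\alpha}{1+\sqrt{1-\lambda}}\right)^2,\qquad \left(\frac{2\beta}{1+\sqrt{1-\lambda}}\right)^2. \tag{1.4}$$

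We remove all of (1.3) by adding an imaginary constant to the starting pivots. The only hypothesis left is that the exact pivots are non-zero, so that the factorization which APG computes exists. The matrix may be non-symmetric or indefinite, and its interior principal submatrices may be singular. If $\kappa$ bounds the spectral condition number, the factors per sweep are at most

$$\left(\frac{\kappa-1}{\kappa+1}\right)^2,\qquad \frac{\kappa-1}{\kappa+1},\qquad \frac{\kappa-1}{\kappa+1}. \tag{1.5}$$

Our bounds are powers of these factors multiplied by explicit constants independent of $n$; the error need not decrease at every sweep. The inherited errors are bounded explicitly as well. Independence of $n$ is the point, since APG is exact after about $n/2$ sweeps of each stage whenever it does not break down.

APG developed from an iteration of Traub [1973]. The same two devices are now used for sparse matrices: a fixed-point iteration for the factors (Chow and Patel [2015]) and Jacobi iterations for the triangular systems. Dargaville and Pain [2026] stress that finite termination says little about the first sweeps of the latter. For the related method of Gaussian belief propagation (Shental et al. [2008]), Zhang, Cai and Fu [2020] prove geometric bounds under generalized diagonal dominance. We know of no earlier bound for the pivot iteration which is independent of $n$ and uses only the conditioning of the matrix and the size of its pivots.

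Several ingredients come from elsewhere. The decay of the inverse of a band matrix is due to Demko, Moss and Smith [1984]. Its transfer to triangular factors is studied by Benzi and Tůma [2000] and by Krishtal, Strohmer and Wertz [2015]. Johnson [1986] and Alkorn and Zhang [2022] relate invertibility of Jacobi-type operators to an attracting and a repelling direction for the associated recurrence. The obstacle for APG is that a real start may lie on the repelling direction. The idea of avoiding exceptional values of a continued fraction, by evaluating it at an interior point of hyperbolic space, belongs to the theory of general convergence (Jacobsen [1986], Aebischer [1990], Beardon [2001]). Guo, Kuo and Lin [2012] use complex starts for a constant-coefficient matrix equation which is itself shifted off the real axis. Here the equation is unchanged and the coefficients vary arbitrarily.

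Section Two states the algorithm and Section Three proves the main results, Theorems 3.2 and 3.3. Section Four gives a variation which permits zero pivots. Section Five shows that real starts can fail and that (1.5) is attained. Block systems are treated in Section Six, and Section Seven compares APG with the Chebyshev iteration.

## 2. The Algorithm with a Non-Real Start.

Put $a_1=b_n=0$ and $t_j=a_jb_{j-1}$. Let $A_L$ and $A_R$ be the strictly lower and upper parts of $A$. The pivots are

$$d_1=e_1,\qquad d_j=e_j-t_j/d_{j-1}.$$

Except in Section Four we assume that none is zero. Then

$$A=(I+L)D(I+R),\qquad D=\operatorname{Diag}(d_j),\quad L=A_LD^{-1},\quad R=D^{-1}A_R.$$

The entries of $L$ and $R$ are $\ell_j=a_j/d_{j-1}$ and $r_j=b_j/d_j$. We write $f=(I+L)^{-1}c$ and $g=D^{-1}f$, so that $x=(I+R)^{-1}g$.

Traub's iteration for the pivots is

$$d_1^{(m)}=e_1,\qquad d_j^{(m)}=e_j-t_j/d_{j-1}^{(m-1)}\quad(j\ge2). \tag{2.1}$$

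Each update is a real Möbius map or a constant. Its pole is real, so a non-real value cannot meet it. We therefore fix any $\tau>0$ and start from

$$d_1^{(0)}=e_1,\qquad d_j^{(0)}=e_j+i\tau\quad(j\ge2),\qquad i=\sqrt{-1}. \tag{2.2}$$

A simultaneous update of all components, as in (2.1), is a *step*. A *sweep* updates in place first the even and then the odd components. As HST observe, and as follows by induction, after $s$ sweeps the even components have their values from step $2s-1$ and the odd components their values from step $2s$. For a recurrence running from $n$ down to $1$, components are counted from the last one.

For positive integers $ID$, $IF$, $IX$ the algorithm is as follows.

1. Starting from (2.2), perform $ID$ sweeps of (2.1). Call the resulting diagonal matrix $\hat D$. Put $\hat N=\operatorname{Re}(\hat D^{-1})$, $\hat L=A_L\hat N$ and $\hat R=\hat NA_R$.
2. Starting from $y=c$, perform $IF$ sweeps of $y_j\leftarrow c_j-\hat\ell_jy_{j-1}$, $j\ge2$. Call the result $\hat f$ and put $\hat g=\hat N\hat f$.
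3. Starting from $y=\hat g$, perform $IX$ sweeps of $y_j\leftarrow\hat g_j-\hat r_jy_{j+1}$, $j<n$. The result is $\hat x$.

From now on APG means this algorithm. Only the first stage uses complex numbers, and it still needs just one real division per update.

## 3. Analysis of the Algorithm.

We first find a measure of error for which the pivot iteration is exactly linear. All three stages are then controlled by the powers of $L$ and $R$. Finally we bound these powers by the condition number.

Unmarked norms are infinity norms. For a matrix with a single non-zero diagonal, this norm and the spectral norm both equal the largest modulus of an entry. Let

$$h=\|A\|_2,\qquad \mu=\|D^{-1}\|,\qquad \chi=h\mu,\qquad \theta=\frac\tau h+\frac h\tau,\qquad \omega=\frac{\|D^{(0)}-D\|^2}{\tau}.$$

Every entry of $A$ has modulus at most $h$. Hence $\chi\ge1$, because $d_1=e_1$, and $|e_j-d_j|\le h\chi$. It follows that

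$$\|D\|+h\le3h\chi,\qquad \omega\le\frac{\tau^2+h^2\chi^2}{\tau}\le h\chi^2\theta. \tag{3.1}$$

### 3.1 An Exact Error Law for the Pivots.

Call a complex number *admissible* if it is zero or non-real. Define $w(0)=0$ and, for non-real $z$,

$$w(z)=\frac{|z|^2}{|\operatorname{Im}z|}=\frac1{|\operatorname{Im}(1/z)|}.$$

This is the diameter of the circle through $z$ which touches the real axis at the origin. Clearly $|z|\le w(z)$, and $w(tz)=|t|\,w(z)$ for real $t$.

**Lemma 3.1.** Let $d\ne0$ be real and let $z$ be admissible. Then $d+z\ne0$, the number $z'=1/d-1/(d+z)$ is admissible, and $w(z')=w(z)/d^2$.

*Proof.* The case $z=0$ is trivial. Otherwise $d+z$ is non-real and $1/z'=d^2/z+d$. Take imaginary parts. ∎

**Theorem 3.1.** Let $A$ be real with non-zero pivots, and start from (2.2). Then every $d_j^{(m)}$ is defined and non-zero. The errors $\epsilon_j^{(m)}=d_j^{(m)}-d_j$ are admissible and satisfy

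$$w(\epsilon_j^{(m)})=|\ell_jr_{j-1}|\;w(\epsilon_{j-1}^{(m-1)}),\qquad j\ge2,\ m\ge1. \tag{3.2}$$

Consequently, for all $m\ge0$,

$$\|D^{(m)}-D\|\le\omega\|L^mR^m\|,\qquad \|(D^{(m)})^{-1}-D^{-1}\|\le\mu^2\omega\|L^mR^m\|. \tag{3.3}$$

*Proof.* The initial errors are admissible, with $w(\epsilon_j^{(0)})\le\omega$, and $\epsilon_1^{(m)}=0$ for all $m$. Suppose $\epsilon_{j-1}^{(m-1)}$ is admissible. By Lemma 3.1 the division in (2.1) is possible, and

$$\epsilon_j^{(m)}=t_j\left(\frac1{d_{j-1}}-\frac1{d_{j-1}+\epsilon_{j-1}^{(m-1)}}\right)$$

is admissible. Since $t_j/d_{j-1}^2=\ell_jr_{j-1}$, the lemma also gives (3.2).

The matrix $L^mR^m$ is diagonal. Its $j$th entry is $\prod_{k=j-m+1}^j\ell_kr_{k-1}$ for $j>m$, and zero otherwise. Repeated use of (3.2) therefore gives $w(\epsilon_j^{(m)})\le\omega\|L^mR^m\|$. The first inequality in (3.3) follows from $|z|\le w(z)$. The second follows in the same way after one more application of the lemma. ∎

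Individual factors $|\ell_jr_{j-1}|$ may be much larger than one. Only their products matter, and no smallness of the initial error is needed.

### 3.2 Inexact Bidiagonal Systems.

The second and third stages use perturbed matrices whose norms may exceed one. The next lemma requires only that the powers of the exact matrix decay.

**Lemma 3.2.** Let $T$ and $\hat T$ both be supported on the first subdiagonal, or both on the first superdiagonal. Suppose that $0<\sigma<1$ and

$$\|T^k\|\le M\sigma^k\ \ (k\ge0),\qquad S\ge\frac M{1-\sigma},\qquad \|\hat T-T\|\le\eta\le\frac1{2S}.$$

Let $\hat y$ result from $s\ge1$ sweeps of $y\leftarrow v-\hat Ty$, starting from $v$. Then

$$\|\hat y\|\le2S\|v\|,\qquad \|\hat y-(I+T)^{-1}v\|\le(S\sigma^{2s}+2S^2\eta)\|v\|.$$

*Proof.* Expand $(T+(\hat T-T))^k$. There are $\binom kp$ terms containing $p$ factors $\hat T-T$, and each has norm at most $M^{p+1}\eta^p\sigma^{k-p}$. Thus

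$$\|\hat T^k-T^k\|\le M\big((\sigma+M\eta)^k-\sigma^k\big).$$

Since $M\eta\le(1-\sigma)/2$,

$$\sum_{k\ge0}\|\hat T^k-T^k\|\le\frac{M^2\eta}{(1-\sigma)(1-\sigma-M\eta)}\le2S^2\eta\le S.$$

Now $\hat y_j=\sum_{k=0}^{m_j}((-\hat T)^kv)_j$, where $m_j\ge2s-1$. Both assertions follow by comparing this with the Neumann series for $(I+T)^{-1}v$, since $\sum_{k\ge p}\|T^k\|\le S\sigma^p$. ∎

### 3.3 The Complete Algorithm.

**Theorem 3.2.** Let $A$ be real with non-zero pivots. Suppose that

$$\|L^m\|\le M\sigma_L^m,\qquad \|R^m\|\le M\sigma_R^m\qquad(m\ge0), \tag{3.4}$$

where $0<\sigma_L,\sigma_R<1$, and put $S=M/(1-\max(\sigma_L,\sigma_R))$. Then

$$\|\hat D-D\|\le\omega M^2(\sigma_L\sigma_R)^{2ID-1}. \tag{3.5}$$

If $h\mu^2\omega M^2(\sigma_L\sigma_R)^{2ID-1}\le\eta\le1/(2S)$, then also

$$\|\hat f-f\|\le S\,(\sigma_L^{2IF}+2S\eta)\,\|c\|, \tag{3.6}$$

$$\|\hat x-x\|\le\mu S^2\,(\sigma_L^{2IF}+3\sigma_R^{2IX}+10S\eta)\,\|c\|. \tag{3.7}$$

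*Proof.* Each entry of $\hat D$ comes from step $2ID-1$ or $2ID$, so (3.5) follows from (3.3). Taking real parts does not increase the distance to a real number. Hence (3.3) also gives

$$\|\hat N-D^{-1}\|\le\eta/h\le\mu\eta,\qquad \|\hat L-L\|\le\eta,\qquad\|\hat R-R\|\le\eta.$$

Lemma 3.2 yields (3.6) and $\|\hat f\|\le2S\|c\|$. Since $S\ge M\ge1$ and $\eta\le1/2$, we obtain $\|\hat g\|\le3\mu S\|c\|$ and

$$\|\hat g-g\|\le\mu\eta\|\hat f\|+\mu\|\hat f-f\|\le\mu S(\sigma_L^{2IF}+4S\eta)\|c\|.$$

A second application of Lemma 3.2, together with $\|(I+R)^{-1}\|\le S$, gives

$$\|\hat x-x\|\le(S\sigma_R^{2IX}+2S^2\eta)\|\hat g\|+S\|\hat g-g\|.$$

Substitution proves (3.7). ∎

The new start does not worsen the rates on the matrices covered by HST. Under (1.3) their Lemma 3.1 gives $d_j\ge(1+\sqrt{1-\lambda})/2$. Then (3.2) gives the first factor in (1.4). The other two factors bound $\|L^2\|$ and $\|R^2\|$, and can serve as $\sigma_L^2$ and $\sigma_R^2$ in (3.4) whenever they lie strictly between zero and one.

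### 3.4 Bounds from the Condition Number.

It remains to show that (3.4) always holds, with constants that do not involve $n$. Let $G=A^{-1}$ and

$$\gamma_m=\max_{|j-k|\ge m}|G_{jk}|,$$

with $\gamma_m=0$ for $m\ge n$.

**Lemma 3.3.** For all $m\ge0$, both $\|L^m\|$ and $\|R^m\|$ are at most $3h\chi\gamma_m$.

*Proof.* The factorization gives $(I+L)^{-1}=(D+A_R)G$ and $(I+R)^{-1}=G(D+A_L)$. Reading off the $m$th diagonals, we find

$$((-L)^m)_{j,j-m}=d_jG_{j,j-m}+b_jG_{j+1,j-m},$$

$$((-R)^m)_{j-m,j}=G_{j-m,j}\,d_j+G_{j-m,j+1}\,a_{j+1},$$

where the last terms are absent for $j=n$. Now use (3.1). ∎

Let $\kappa>1$ be any upper bound for $\|A\|_2\|G\|_2$. Put

$$\sigma=\left(\frac{\kappa-1}{\kappa+1}\right)^{1/2}\ \text{in general},\qquad \sigma=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\ \text{if $A=A^*$ is positive definite}. \tag{3.8}$$

The following is a form of the estimate of Demko, Moss and Smith [1984]. We include their argument to fix the constant.

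**Lemma 3.4.** For any non-singular tridiagonal $A$ and all $m\ge0$, we have $\gamma_m\le2\|G\|_2\,\sigma^{m-1}$.

*Proof.* For $0<u<v$, the Chebyshev polynomial $\psi$ of degree $p$ for $[u,v]$, scaled so that $\psi(0)=1$, satisfies

$$|\psi|\le2\left(\frac{\sqrt{v/u}-1}{\sqrt{v/u}+1}\right)^p\quad\text{on }[u,v].$$

Take $[u,v]=[h^2/\kappa^2,h^2]$ and $p=\lfloor m/2\rfloor$. The matrix $G-\psi(A^*A)G$ is a polynomial of degree less than $p$ in $A^*A$, multiplied by $A^*$. Its entries therefore vanish for $|j-k|\ge2p$. Thus $\gamma_m\le\|\psi(A^*A)G\|_2\le2\sigma^{2p}\|G\|_2$. In the positive definite case use $G-\psi(A)G$, with $[u,v]=[h/\kappa,h]$ and $p=m$. ∎

**Theorem 3.3.** Let $A$ be any real tridiagonal matrix with non-zero pivots, let $\tau>0$, and let $\kappa,\sigma$ be as above. Put

$$M=\frac{6\chi\kappa}{\sigma},\qquad S=\frac M{1-\sigma},\qquad \eta=\chi^4\theta M^2\sigma^{4ID-2}.$$

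Then APG does not break down, and

$$\|\hat D-D\|\le h\chi^2\theta M^2\sigma^{4ID-2}.$$

As soon as $ID$ is so large that $S\eta\le1/2$,

$$\|\hat f-f\|\le S\,(\sigma^{2IF}+2S\eta)\,\|c\|,$$

$$\|\hat x-x\|\le3\chi S^2\,(\sigma^{2IF}+3\sigma^{2IX}+10S\eta)\,\|x\|.$$

In particular, if we take $\kappa\ge2$ and $0<\varepsilon<1$, then

$$O\big(\kappa\log(\kappa\chi\theta/\varepsilon)\big)$$

sweeps of each stage give $\|\hat x-x\|\le\varepsilon\|x\|$. The implied constant is absolute. For symmetric positive definite $A$ the leading factor $\kappa$ may be replaced by $\sqrt\kappa$.

*Proof.* Lemmas 3.3 and 3.4 give (3.4) with $\sigma_L=\sigma_R=\sigma$. Apply Theorems 3.1 and 3.2, using (3.1) and $\|c\|\le3h\|x\|$.

For $\kappa\ge2$ we have $1/\sigma\le6$ and $1/(1-\sigma)\le\kappa+1$. All coefficients in the bounds are then at most fixed polynomials in $\kappa,\chi,\theta$. Finally, $\log(1/\sigma)$ is at least $1/\kappa$ in the general case and at least $2/\sqrt\kappa$ in the positive definite case. ∎

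There is a converse. Since $G=(I+R)^{-1}D^{-1}(I+L)^{-1}$, condition (3.4) implies $\|A\|_2\|G\|_2\le\chi S^2$. So in a family of matrices with $\chi$ bounded, the exact bidiagonal iterations converge at a uniform geometric rate if and only if the condition numbers are bounded. With the start (2.2), the pivot iteration imposes no further condition.

## 4. A Variation Which Permits Zero Pivots.

In this section $A$ is real and non-singular, with no assumption on its pivots. We eliminate from both sides and postpone all divisions to the end. The scheme is Gaussian belief propagation on a path, written in homogeneous coordinates and given a non-real start.

A left triple $(p_j,q_j,\phi_j)$ stands for the equation $p_jy_j+q_jy_{j+1}=\phi_j$. The triple with index $0$ is always $(1,0,0)$. At level one the triples are $(e_1,b_1,c_1)$ and, for $j\ge2$, $(e_j+i\tau,b_j,c_j)$. To reach the next level, perform simultaneously for $j\ge1$

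$$(p_j,q_j,\phi_j)\leftarrow(e_jp_{j-1}-a_jq_{j-1},\ \ b_jp_{j-1},\ \ c_jp_{j-1}-a_j\phi_{j-1}). \tag{4.1}$$

Right triples stand for $\tilde p_jy_j+\tilde q_jy_{j-1}=\tilde\phi_j$. They are obtained by the same rules with the order of the equations and unknowns reversed. At level $m\ge1$ the approximate solution is

$$x_j^{(m)}=\frac{c_jp_{j-1}\tilde p_{j+1}-a_j\phi_{j-1}\tilde p_{j+1}-b_jp_{j-1}\tilde\phi_{j+1}}{e_jp_{j-1}\tilde p_{j+1}-a_jq_{j-1}\tilde p_{j+1}-b_jp_{j-1}\tilde q_{j+1}}. \tag{4.2}$$

Each level costs $O(n)$ operations. Any triple may be multiplied by a non-zero number without changing (4.2). The next inequality takes the place of Lemma 3.1.

**Lemma 4.1.** Let $2\le k\le n$ and $\tau\ge|a_k|$. Put

$$v_1=-b_{k-1}G_{k-1,k-1}+i\tau G_{k-1,k},\qquad v_2=1-b_{k-1}G_{k,k-1}+i\tau G_{kk}.$$

Then $|v_1|^2+|v_2|^2\ge1$.

*Proof.* Write $a=a_k$ and $b=b_{k-1}$. Let $P,Q,\tilde P,\tilde Q$ be the principal minors of $A$ on $[1,k-1]$, $[1,k-2]$, $[k,n]$ and $[k+1,n]$ respectively, an empty minor being one. Then $\Delta=\det A=P\tilde P-abQ\tilde Q$, and Cramer's rule gives

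$$\begin{pmatrix}G_{k-1,k-1}&G_{k-1,k}\\ G_{k,k-1}&G_{kk}\end{pmatrix}=\frac1\Delta\begin{pmatrix}Q\tilde P&-bQ\tilde Q\\ -aQ\tilde Q&P\tilde Q\end{pmatrix}.$$

Hence $(v_1,v_2)=(\tilde P+i\tau\tilde Q)(-bQ,P)/\Delta$. The minors are real, so

$$|v_1|^2+|v_2|^2\ge\frac{(\tilde P^2+a^2\tilde Q^2)(P^2+b^2Q^2)}{(P\tilde P-abQ\tilde Q)^2}\ge1$$

by the Cauchy–Schwarz inequality. ∎

**Theorem 4.1.** Let $A$ be real, tridiagonal and non-singular, with $|G_{jk}|\le K\sigma^{|j-k|}$ for some $0<\sigma<1$. Let $\tau>0$ satisfy $\tau\ge|a_j|,|b_j|$ for all $j$. If $m\ge1$ and $6K\tau\sigma^{2m}\le1$, then no denominator in (4.2) vanishes, and

$$\|x^{(m)}-x\|\le4K\tau(1+12K\tau)\,\sigma^m\|x\|.$$

*Proof.* Fix $j$, and put $k=\max(1,j-m)$ and $l=\min(n,j+m)$. Call the end $k$ *open* if $k>1$, and the end $l$ open if $l<n$. An open end is at distance $m$ from $j$. Let $W$ be the principal submatrix of $A$ on $[k,l]$, with $i\tau$ added to the diagonal at each open end.

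By the three-term recurrence for determinants, the denominator of (4.2) is $\det W$. The equations represented by the two triples in (4.2) are linear combinations of the rows of $Wy=c|_{[k,l]}$. Using them to eliminate $y_{j-1}$ and $y_{j+1}$ from row $j$ shows that $x_j^{(m)}=y_j$ if $W$ is non-singular.

Suppose now that $Wu=z$, where $z$ is supported on the open ends. Let $U$ be the largest modulus of $u$ at an open end, or zero if there is none. Extend $u$ by zero to $[1,n]$. Then $Au=\xi+\xi'$, where, with $\mathbf 1_k$ denoting a coordinate vector,

$$\xi=b_{k-1}u_k\mathbf 1_{k-1}+(z_k-i\tau u_k)\mathbf 1_k,\qquad \xi'=a_{l+1}u_l\mathbf 1_{l+1}+(z_l-i\tau u_l)\mathbf 1_l.$$

Each of these is replaced by zero if its end is not open. Both have 1-norm at most $\|z\|+2\tau U$.

If $k$ is open, components $k-1$ and $k$ of $u=G\xi+G\xi'$ read

$$v_1u_k=z_kG_{k-1,k}+(G\xi')_{k-1},\qquad v_2u_k=z_kG_{kk}+(G\xi')_k.$$

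Apply Lemma 4.1, and argue in the same way at the other end after reversing the indices. This gives

$$U\le\sqrt2\,K\big(\|z\|+\sigma^{2m}(\|z\|+2\tau U)\big)\le2\sqrt2\,K\|z\|+U/2.$$

Thus $U\le6K\|z\|$. If $z=0$, then $U=0$, so $Au=0$ and $u=0$. Therefore $W$ is non-singular. For general $z$, the identity $u=G(\xi+\xi')$ gives

$$|u_j|\le2K\sigma^m(1+12K\tau)\|z\|.$$

Finally take $u=y-x|_{[k,l]}$. Then $z$ is supported on the open ends, where its entries are $a_kx_{k-1}-i\tau x_k$ and $b_lx_{l+1}-i\tau x_l$. Hence $\|z\|\le2\tau\|x\|$. ∎

Let $\tau$ be the largest modulus of an entry of $A$. Lemma 3.4 then supplies the $\sigma$ of (3.8), with $K\tau\le2\kappa/\sigma$. So for $\kappa\ge2$, every real tridiagonal system with condition number at most $\kappa$ is solved to relative accuracy $\varepsilon$ in $O(\kappa\log(\kappa/\varepsilon))$ levels.

## 5. Limits of the Theory.

### 5.1 Real Starting Values.

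Theorem 3.3 is false for the start $D^{(0)}=I$ used in the experiments of HST. Choosing a real start at random does not restore independence of $n$.

**Proposition 5.1.** Let the first stage be run from real starting values.

(i) Suppose $d_3^{(0)}$ is a fixed non-zero number. For each $n\ge5$ there is a real matrix with unit diagonal, with $\kappa$ and $\chi$ bounded independently of $n$, on which the iteration breaks down or has $\|\hat D-D\|\ge1/3$ whenever $1\le ID\le(n-3)/2$.

(ii) Suppose the $d_j^{(0)}$, $j\ge2$, are independent, with a fixed common distribution not concentrated at zero. There are matrices with the same bounded properties on which, for $ID=\lfloor\frac14\log_2n\rfloor$, the iteration breaks down or has $\|\hat D-D\|\ge1/6$ with probability tending to one.

*Proof.* For $\delta\ne0$ let $F_n(\delta)$ have unit diagonal, $|a_j|=|b_{j-1}|$, and

$$t_2=0,\qquad t_3=1-2\delta,\qquad t_4=2\delta/3,\qquad t_j=2/9\quad(j\ge5).$$

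Its pivots are $1,1,2\delta,\frac23,\frac23,\dots$, and $|\ell_j|=|r_{j-1}|=2^{-1/2}$ for $j\ge5$. By the converse following Theorem 3.3, its condition number and $\chi$ are bounded uniformly in $n$, and uniformly for $\delta$ in a compact set not containing zero.

Put $z=d_3^{(0)}$ and $z_m=d_{3+m}^{(m)}$. The map $\zeta\mapsto1-2/(9\zeta)$ doubles the ratio $(\zeta-\frac13)/(\frac23-\zeta)$. Computing $z_1$ directly, we obtain

$$\frac{z_m-1/3}{2/3-z_m}=2^m\,\frac{z-\delta}{2\delta-z},\qquad m\ge1,\ z\ne2\delta. \tag{5.1}$$

After $s$ sweeps, component $3+2s$ holds $z_{2s}$. For (i) take $\delta=z$. Then $z_{2s}=1/3$, while the true pivot is $2/3$.

For (ii) let $s=\lfloor\frac14\log_2n\rfloor$. If $|z-\delta|\le2^{-2s-1}|\delta|$, the ratio (5.1) has modulus at most one for $m=2s$, and so $|z_{2s}-2/3|\ge1/6$.

Choose a compact interval of positive probability which does not contain zero. Dividing it into $O(4^s)$ equal parts, we find a point $\delta$ in it for which $|z-\delta|\le2^{-2s-1}|\delta|$ has probability at least $c_04^{-s}\ge c_0n^{-1/2}$. Here $c_0>0$ depends only on the distribution.

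Let $A$ be the direct sum of $\lfloor n/(2s+4)\rfloor$ copies of $F_{2s+4}(\delta)$, followed by an identity matrix. The copies have even order, so each is swept in the same way. The probability that no copy receives such a starting value is at most $\exp(-c_0n^{-1/2}\lfloor n/(2s+4)\rfloor)$, which tends to zero. ∎

Taking $\delta=1+i\tau$ gives complex matrices on which the start (2.2) fails. Thus the word "real" cannot simply be omitted from Theorem 3.3.

### 5.2 Attainment of the Rates.

**Proposition 5.2.** Let $\kappa>1$ and $\sigma^2=(\kappa-1)/(\kappa+1)$. Let $A$ have unit diagonal, subdiagonal entries $a=\frac12\sqrt{\kappa^2-1}$, and superdiagonal entries $-a$. Its condition number and $\chi$ are at most $\kappa$. For every $m\ge0$ and $\tau>0$,

$$\sup_n\|L^m\|\ge\sigma^m,\qquad \sup_n\|R^m\|\ge\sigma^m,\qquad \sup_n\|D^{(m)}-D\|\ge\sigma^{2m+2}.$$

*Proof.* The matrix $A-I$ is skew-symmetric with spectral norm at most $2a$, so the singular values of $A$ lie in $[1,\kappa]$. The pivot map $\zeta\mapsto1+a^2/\zeta$ preserves the half-plane $\operatorname{Re}\zeta\ge1$. In particular $\mu=1$.

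The fixed points of this map are $u=(1+\kappa)/2$ and $v=(1-\kappa)/2$, and it multiplies $(\zeta-u)/(\zeta-v)$ by $v/u=-\sigma^2$. Hence $d_j\to u$ and $|\ell_j|,|r_j|\to a/u=\sigma$. This proves the first two bounds.

For $j>m+1$, the value $d_j^{(m)}$ is the $m$th iterate $\zeta_m$ of $1+i\tau$, and

$$|\zeta_m-u|=\sigma^{2m}\,|\zeta_m-v|\left(\frac{v^2+\tau^2}{u^2+\tau^2}\right)^{1/2}\ge\sigma^{2m+2}.$$

Let $j\to\infty$. ∎

The error operators of $m$ exact bidiagonal steps are $(-L)^m$ and $(-R)^m$. None of the three factors in (1.5) can therefore be lowered as a function of $\kappa$.

## 6. Block Tridiagonal Systems.

Let the block rows of $A$ be $(A_j,C_j,B_j)$, with square complex blocks of equal size. Assume that the pivots $D_1=C_1$ and $D_j=C_j-A_jD_{j-1}^{-1}B_{j-1}$ are non-singular. Block APG uses

$$D_1^{(m)}=C_1,\qquad D_j^{(0)}=C_j+i\tau I,\qquad D_j^{(m)}=C_j-A_j(D_{j-1}^{(m-1)})^{-1}B_{j-1}\quad(j\ge2).$$

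It takes $\hat N=\hat D^{-1}$ and is otherwise as in Section Two. Blocks are measured in the spectral norm. The infinity norm is replaced by $\max_j\|x_j\|_2$ and its induced matrix norm. The quantities $h,\mu,\chi,\theta,\omega$ are defined as before.

### 6.1 Hermitian Systems.

If $A$ is Hermitian, so is each $D_j$. The blocks $L_j=A_jD_{j-1}^{-1}$ and $R_j=D_j^{-1}B_j$ then satisfy $R_{j-1}=L_j^*$.

**Lemma 6.1.** Let $A$ be Hermitian with non-singular pivots. Then every $D_j^{(m)}$ is defined and non-singular, and

$$\|D^{(m)}-D\|\le\omega\|L^m\|^2,\qquad \|(D^{(m)})^{-1}-D^{-1}\|\le\mu^2\omega\|L^m\|^2.$$

*Proof.* Let $\mathcal Z$ be the set of matrices $Z$ with $(Z-Z^*)/(2i)\preceq-\omega^{-1}I$. It is closed under addition of Hermitian matrices. Its members satisfy $|v^*Zv|\ge\|v\|_2^2/\omega$, so they are invertible with $\|Z^{-1}\|_2\le\omega$. We claim that

$$D_j^{(m)}-D_j=XZ^{-1}X^*\quad\text{for some }Z\in\mathcal Z, \tag{6.1}$$

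where $X=L_j\cdots L_{j-m+1}$ if $j-m\ge2$, and $X=0$ otherwise.

The claim is trivial for $j=1$. For $m=0$ and $j\ge2$, take $X=I$ and $Z=(H+i\tau I)^{-1}$, where $H=C_j-D_j$ is Hermitian. The imaginary part of $Z$ is $-\tau(H^2+\tau^2I)^{-1}$, so $Z\in\mathcal Z$.

Assume (6.1). Then $Z'=Z+X^*D_j^{-1}X$ belongs to $\mathcal Z$. By the Woodbury identity $D_j^{(m)}$ is invertible, and

$$D_j^{-1}-(D_j^{(m)})^{-1}=D_j^{-1}X(Z')^{-1}X^*D_j^{-1}. \tag{6.2}$$

For $j<n$, multiply by $A_{j+1}$ on the left and by $A_{j+1}^*$ on the right. This gives (6.1) for $j+1$ and $m+1$, with $L_{j+1}X$ and $Z'$ in place of $X$ and $Z$. The two bounds now follow from (6.1) and (6.2). ∎

### 6.2 General Systems.

For an arbitrary block tridiagonal $A=(A_{jk})$, let $\mathcal A$ be its Hermitian dilation, arranged in the blocks

$$\mathcal A_{jk}=\begin{pmatrix}0&A_{jk}\\ (A_{kj})^*&0\end{pmatrix}.$$

This matrix is again block tridiagonal. For the right-hand side with blocks $(c_j,0)$, the solution has blocks $(0,x_j)$.

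**Theorem 6.1.** Let $A$ be block tridiagonal with non-singular pivots. If $A$ is Hermitian, the conclusions of Theorems 3.2 and 3.3 hold for block APG. For arbitrary $A$, the conclusions of Theorem 3.3 hold for block APG applied to the dilated system, with the $h,\chi,\kappa$ of $A$ and with $\sigma^2=(\kappa-1)/(\kappa+1)$. No constant depends on the number or the size of the blocks.

*Proof.* In the Hermitian case Lemma 6.1 replaces Theorem 3.1. The proofs of (3.1), Lemmas 3.2–3.4, and Theorems 3.2 and 3.3 do not interchange any factors, so they apply with block norms in place of moduli.

For the second assertion, $\mathcal A$ has the singular values of $A$, each repeated twice. Substitution in the pivot recurrence shows that its pivots are

$$\begin{pmatrix}0&D_j\\ D_j^*&0\end{pmatrix}.$$

Thus $h$, $\mu$ and the condition number are unchanged, and the first assertion applies to $\mathcal A$. ∎

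## 7. Comparison of Methods.

HST found experimentally that APG competes with the optimal Chebyshev iteration, but noted in their Section 8.3 that their bounds give no general conclusion. A comparison of rates now follows from Section Three. The error of a semi-iterative method using $m$ multiplications by $A$ is $\varphi(A)$ times the initial error, for a polynomial $\varphi$ of degree at most $m$ with $\varphi(0)=1$.

**Corollary 7.1.** Let $A$ be real and tridiagonal with non-zero pivots. For every such $\varphi$,

$$\|L^m\|,\ \|R^m\|\le3\chi\kappa\,\|\varphi(A)\|_2,\qquad \|D^{(m)}-D\|\le\omega\,(3\chi\kappa)^2\,\|\varphi(A)\|_2^2.$$

*Proof.* The matrix $G-\varphi(A)G$ is a polynomial in $A$ of degree less than $m$. Hence $\gamma_m\le\|G\|_2\|\varphi(A)\|_2$. Apply Lemma 3.3 and Theorem 3.1. ∎

In particular, let $A$ be symmetric with unit diagonal, and let the spectral radius $\rho$ of $I-A$ satisfy $0<\rho<1$. Taking $\kappa=(1+\rho)/(1-\rho)$ in Theorem 3.3 gives

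$$\sigma^2=\frac{1-\sqrt{1-\rho^2}}{1+\sqrt{1-\rho^2}}.$$

This is the factor of the optimal two-cyclic Chebyshev iteration. APG achieves it in each bidiagonal stage, and its square in the pivot stage, without knowing $\rho$. Thus $\rho^2$, which is at most $\lambda$, takes the place of $\lambda$.

For symmetric positive definite matrices the original real start $d_j^{(0)}=e_j$ achieves the same rates. Indeed, here $t_j\ge0$, $d_j>0$, and the initial errors are non-negative. The inequality $0\le1/d-1/(d+z)\le z/d^2$, valid for $d>0$ and $z\ge0$, then replaces Lemma 3.1. It proves (3.3) with $\|D^{(0)}-D\|$ in place of $\omega$. This explains the convergence which HST observed outside their theory, in the example of their Section 8.3d with $\lambda=1.44$ and $\rho=0.962$.

Two further examples show the range of Theorem 3.3. Problem M5 of HST is the matrix of Proposition 5.2 with $a=0.49$. Their bound for a bidiagonal sweep is about $0.668$, whereas (1.5) gives the sharp value, about $0.167$.

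Next let $n$ be even, and let $A$ be symmetric with unit diagonal and off-diagonal entries $3,1,3,\dots,1,3$. Here $\lambda=36$. The matrix differs from a direct sum of blocks with eigenvalues $-2$ and $4$ by a matrix of spectral norm at most one. It is therefore indefinite, with spectrum in $[-3,-1]\cup[3,5]$. By induction its odd pivots lie in $[1,2]$ and its even pivots in $[-8,-7/2]$. Theorem 3.3 applies with $\kappa=5$ and $\chi\le5$, and gives the factors $4/9$, $2/3$ and $2/3$ for every even $n$.
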